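# The exact robust-standard accuracies tradeoff for deep latent models

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether adversarial robustness must be paid for in standard accuracy depends on the data distribution. In high dimension, exact answers have been largely confined to Gaussian features. For features that are a nonlinear function of a latent Gaussian vector, Javanmard and Mehrabi showed that the tradeoff disappears when the adversary is asymptotically negligible. We treat every $\ell_2$ attack radius. Our setting covers smooth bi-Lipschitz neural generators of any fixed depth, with arbitrary weights of bounded norm, and labels that depend on a generic latent direction.

We prove that, as the latent dimension grows, the optimal tradeoff over **all** classifiers converges to that of a linear Gaussian model. The spectrum of this model is a spectral measure of the Laplacian of the data manifold. For balanced Gaussian mixtures we obtain formulas for the optimal adversarial risk, the optimal classifier and its loss of standard accuracy. The tradeoff can vanish only when the latent coordinates are asymptotically Laplacian eigenfunctions with a common eigenvalue. For one-layer generators, this means that the generator is asymptotically a scaled local isometry.

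## 1 Introduction

Accurate classifiers can often be misled by small perturbations of their input, and defending against such perturbations tends to reduce accuracy on clean data. Part of this loss may be forced by the data distribution (Tsipras et al., 2019). To measure that part, one has to optimize over all classifiers. For two Gaussian classes with a common covariance, the optimal robust classifier is known (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2023). Images and other structured data are more often modeled as the output of a nonlinear generator.

Javanmard and Mehrabi (2021) asked whether there are natural generative models in which one classifier is optimal for both risks. They considered features $x=\varphi(Wz)$, where the latent vector $z$ follows a Gaussian mixture or a generalized linear model. For $\ell_2$ attacks of radius $\varepsilon$, they proved that the Bayes-optimal classifier is asymptotically optimal for both risks if $\varepsilon/\sigma_{\min}(W)\to0$. In that regime the attack has no effect on it. At larger radii, the Bayes rule must be compared with every other partition of a curved, high-dimensional manifold. This leads to the following question.

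> (\*) *For a nonlinear generator and an adversary strong enough to matter, what is the best achievable combination of standard and adversarial risk? Which property of the generator decides whether the two conflict?*

We answer this question for $\ell_2$ attacks, in the limit of large latent dimension. The generator enters only through one probability measure $\nu$ on $(0,\infty)$, which depends neither on the labels nor on the adversary.

### 1.1 Summary of contributions

- **Gaussian equivalence.** The minimum over all classifiers of any weighted average of the two risks converges to its value in a linear Gaussian model with spectrum $\nu$ (Theorem 3.1). The weights of the generator are deterministic.
- **The optimal robust classifier.** For balanced mixtures we compute the optimal adversarial risk and the standard risk that accompanies it. On clean data, every asymptotically optimal classifier agrees with the sign of a gradient-penalized least squares fit to the Bayes score (Theorem 3.2).
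- **When the tradeoff vanishes.** In both label models there is a tradeoff at every radius unless $\nu$ is a point mass. A converse holds for balanced mixtures and for the logistic and probit links (Theorem 3.3).
- **The model $x=\varphi(Wz)$.** Here $\nu$ is a point mass exactly when the generator is asymptotically a scaled local isometry. For an activation such as $t+\tanh t$, no well-conditioned $W$ with unit rows removes the tradeoff, and latent halfspaces are suboptimal (Theorem 3.4).

### 1.2 Related work

The optimal adversarial risk has general descriptions through optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020) and nonlocal perimeters (Bungert et al., 2023). These leave a high-dimensional variational problem to be solved. Morris et al. (2026) bound the distance between robust and Bayes classifiers at small radii. Zhang, Peng and Yang (2026) give nonparametric minimax rates, and Bahmani (2024) gives a necessary condition for robustness involving a Poincaré-type constant.

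For smooth generators, Fawzi et al. (2018) and Zhang et al. (2020) bound robustness by combining Gaussian isoperimetry with a Lipschitz estimate. Both papers note that the Lipschitz step may be loose. The first also suggests that the most robust classifiers have linear boundaries in the latent space. Theorem 3.4 shows that this fails for the adversarial risk studied here.

Gaussian equivalence is known for the training of shallow models on generated data (Goldt et al., 2021). Precise adversarial asymptotics are known for random features (Hassani and Javanmard, 2024) and for linear classifiers in latent models (Vilucchio et al., 2025). Those results concern specified model classes. Our equivalence concerns all classifiers, and the equivalent model is not obtained by matching covariances. We know of no earlier exact solution for general nonlinear generators of growing dimension.

Our proofs borrow four ideas:

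- bounds on tensor contractions in the style of Mingo and Speicher (2012);
- the Neumann series used in homogenization (Moulinec and Suquet, 1998);
- normal approximation by Gaussian integration by parts (Chatterjee, 2009; Nourdin and Peccati, 2012);
- the nonlinear Gaussian change of variables of Ramer (1974).

The versions that we need are proved below.

## 2 Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure, in any dimension, is $\gamma$. Its density on $\mathbb R^m$ is $\phi_m$, and $\Phi$ is the normal distribution function. Unless indicated otherwise, $\mathbb E$ is expectation under $\gamma$. The adjoint of $\nabla$ in $L^2(\gamma)$ is $\nabla^*u=z^{\mathsf T}u-\operatorname{div}u$. Constants do not depend on the latent dimension $k$.

### 2.1 Adversarial setting

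Fix $\varepsilon>0$. The standard and adversarial risks of a Borel classifier $h:\mathbb R^d\to\{\pm1\}$ are
$$
\mathsf{SR}(h)=\mathbb P(h(x)\ne y),\qquad
\mathsf{AR}(h)=\mathbb P\big(h(x')\neq y\text{ for some }|x'-x|\le\varepsilon\big).
$$
The second event is analytic, hence measurable for the completed measure. For $\alpha\in[0,1]$, let
$$
V(\alpha)=\inf_h\ \{(1-\alpha)\mathsf{SR}(h)+\alpha\,\mathsf{AR}(h)\}.
$$
The function $V$ determines the Pareto frontier of the convex hull of the achievable risk pairs. Its endpoints $V(0)$ and $V(1)$ are the two optimal risks. We measure the tradeoff by
$$
\mathsf{Gap}=\inf_h\{\mathsf{SR}(h)-V(0)+\mathsf{AR}(h)-V(1)\}=2V(\tfrac12)-V(0)-V(1).
$$
The gap is zero exactly when both optima can be approached simultaneously.

### 2.2 Data generative model

**Latent manifold.** The features are $x=G(z)$, where $G=G_k:\mathbb R^k\to\mathbb R^d$ is the network
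$$
x^0=z,\qquad x^l=\varphi_l(W_lx^{l-1})\quad(1\le l\le K),\qquad G(z)=x^K .
$$
The maps $\varphi_l$ act entrywise, and each neuron may have its own activation. This allows biases, linear layers and skip connections. The widths are arbitrary.

**Assumption 2.1.** The depth $K$ is fixed and $\|W_l\|\le C$. Every activation is smooth, with $|\varphi^{(n)}|\le C_n$ for each $n\ge1$. For some $c>0$ we have $|G(z)-G(z')|\ge c|z-z'|$ for all $z,z'$.

The last condition holds, for example, if the weight matrices are tall and their singular values and the slopes of the activations are bounded below.

**Classification settings.** Given a unit vector $\theta\in\mathbb R^k$, put $\ell(z)=\theta^{\mathsf T}z$ and let
$$
\mathbb P(z\in dz,\ y)=p_y(\ell(z))\,\gamma(dz).
$$
Here $p_\pm\ge0$ are fixed functions with $\int(p_++p_-)\,d\gamma=1$. This includes both settings of Javanmard and Mehrabi (2021), with signal strength $r>0$.

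- *Gaussian mixture model.* Here $\mathbb P(y)=\pi_y\in(0,1)$ and $z\mid y\sim\mathsf N(yr\theta,I_k)$, so $p_y(t)=\pi_ye^{yrt-r^2/2}$. The mixture is *balanced* if $\pi_\pm=1/2$.
- *Generalized linear model.* Here $p_+(t)=f(rt)=1-p_-(t)$. The link $f$ is continuous, strictly increasing, and takes the value $1/2$.

We draw $\theta$ uniformly from the sphere, as in their experiments. Risks are computed given $\theta$, and classifiers may depend on both $G$ and $\theta$. We write $V_k$ for the resulting function $V$. A limit in probability is thus a statement about all but a vanishing fraction of directions.

### 2.3 Background on the manifold Laplacian

Let $J$ be the Jacobian of $G$, and put $g=J^{\mathsf T}J$ and $A=g^{-1}$. Under Assumption 2.1, $a_0I\preceq A(z)\preceq a_1I$ for constants $a_0,a_1>0$. For a function $F$ of the latent vector,
$$
\mathcal E(F)=\mathbb E[\nabla F^{\mathsf T}A\nabla F]
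$$
is the mean squared gradient of $F\circ G^{-1}$ along the data manifold. The self-adjoint operator of this form on $L^2(\gamma)$ is the weighted Laplacian
$$
LF=\nabla^*(A\nabla F).
$$
We restrict $L$ to functions of mean zero, where the Gaussian Poincaré inequality gives $L\succeq a_0$. Define a probability measure $\nu_k$ on $[a_0,\infty)$ by
$$
\int\psi\,d\nu_k=\frac1k\sum_{i=1}^k\mathbb E[z_i\,\psi(L)z_i].
$$
Its mean is $k^{-1}\mathbb E\operatorname{tr}A\le a_1$, so the sequence $(\nu_k)$ is tight. **Throughout, Assumption 2.1 is in force and $\nu_k$ converges weakly to $\nu$.** Such convergence always holds along a subsequence.

## 3 Main results

### 3.1 Equivalence with a linear Gaussian model

Let $\mu=\sum_{j=1}^m\kappa_j\delta_{s_j}$ be a probability measure on $(0,\infty)$. Its *linear model* has the same functions $p_\pm$, a latent vector $t\in\mathbb R^m$, and the generator and direction
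$$
t\mapsto S^{-1/2}t,\quad S=\operatorname{diag}(s_j),\qquad \vartheta=(\sqrt{\kappa_j})_{j\le m}.
$$
Write $V_\mu$ and $\mathsf{Gap}_\mu$ for its tradeoff function and gap.

**Theorem 3.1.** *Fix $p_\pm$, $\varepsilon>0$ and $\alpha\in[0,1]$.*

*(a) The map $\mu\mapsto V_\mu(\alpha)$ has a unique weakly continuous extension to all probability measures on $(0,\infty)$.*

*(b) As $k\to\infty$, $V_k(\alpha)\to V_\nu(\alpha)$ in probability.*

The proof occupies Sections A.1–A.4. We split $\ell$ into its spectral components under $L$. These components are nonlinear functions of $z$, but they behave like flat Gaussian coordinates on the manifold. Evaluating them turns any classifier for the linear model into one for the generator. Conversely, moving in their directions produces nearly isometric copies of the linear model inside the manifold. A random copy has nearly the correct data distribution, which gives a lower bound for every classifier.

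**Example.** If $G(z)=Wz$, then $\nu_k$ is the empirical distribution of the numbers $\sigma_i(W)^{-2}$.

Now take $G(z)=\varphi(z)$ with a non-affine $\varphi$, and put $a=1/\varphi'^2$. Then $Lz_i=z_ia(z_i)-a'(z_i)$, so
$$
\int s\,d\nu=\mathbb Ea,\qquad \int s^2\,d\nu=\mathbb Ea^2+\mathbb Ea'^2 .
$$
The eigenvalues of $(J^{\mathsf T}J)^{-1}$ have second moment $\mathbb Ea^2$, so $\nu$ is not their distribution. Nor is $\nu$ a point mass, although the covariance of $G(z)$ under $\gamma$ is a multiple of the identity.

### 3.2 Gaussian mixture model

Put $\varepsilon_c=r(\int s^{-1}d\nu)^{1/2}$. For $0<\varepsilon<\varepsilon_c$, let $\lambda>0$ be the unique solution of
$$
\varepsilon^2=r^2\int\frac{\lambda^2s}{(1+\lambda s)^2}\,d\nu(s). \tag{1}
$$
Define
$$
\zeta(s)=\frac1{1+\lambda s},\qquad \sigma^2=\int\zeta^2d\nu,\qquad
F_\lambda=\zeta(L)\ell=\arg\min_F\{\mathbb E(F-\ell)^2+\lambda\mathcal E(F)\}.
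$$

**Theorem 3.2.** *Consider the balanced Gaussian mixture model. All limits below are in probability.*

*(a) The optimal adversarial risk converges to $\Phi(-r\sigma)$ if $\varepsilon<\varepsilon_c$, and to $1/2$ otherwise.*

*(b) Let $\varepsilon<\varepsilon_c$, and suppose that $\mathsf{AR}(h_k)-V_k(1)\to0$. Then*
$$
\mathbb P\big(h_k(x)\ne\operatorname{sign}F_\lambda(z)\big)\to0,\qquad
\mathsf{SR}(h_k)\to\Phi\Big(-\frac r\sigma\int\zeta\,d\nu\Big).
$$

The proof is in Section A.5. The Bayes risk is $\Phi(-r)$, so part (b) gives the exact price of optimal robustness.

The penalty $\mathcal E$ is the input-gradient penalty of Drucker and Le Cun (1992), taken along the manifold. Such penalties are usually justified by an expansion at small radii. Here the penalty yields the optimal decisions on clean data at every radius below $\varepsilon_c$.

### 3.3 When does the tradeoff vanish?

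By Theorem 3.1, the gap of the generated data converges in probability to $\mathsf{Gap}_\nu$.

**Theorem 3.3.** *Consider a Gaussian mixture model or a generalized linear model.*

*(a) If $\nu$ is not a point mass, then $\mathsf{Gap}_\nu>0$ for every $\varepsilon>0$.*

*(b) Suppose that $\nu=\delta_{s_0}$, and put $\rho=\varepsilon\sqrt{s_0}$. For the balanced mixture, $\mathsf{Gap}_\nu=0$ whenever $\rho\le r$, that is, whenever $\varepsilon\le\varepsilon_c$. For the logistic and probit links, $\mathsf{Gap}_\nu=0$ whenever $2\rho\le r(\log f)'(r\rho)$.*

*(c) We have $\nu=\delta_{s_0}$ if and only if $k^{-1}\sum_i\mathbb E(Lz_i-s_0z_i)^2\to0$.*

For one-layer generators the criterion becomes explicit.

**Theorem 3.4.** *Let $G(z)=\varphi(Wz)$, with one fixed activation $\varphi$.*

*(a) We have $\nu=\delta_{s_0}$ if and only if $k^{-1}\mathbb E\|J^{\mathsf T}J-s_0^{-1}I\|_F^2\to0$.*

*(b) Suppose that the rows of $W$ have unit norm and that $\varphi'(t)^2+\varphi'(-t)^2$ is not constant. Then $\nu$ is not a point mass.*

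*(c) Under the hypotheses of (b), consider the balanced mixture with $\varepsilon<\varepsilon_c$. If each $h_k\circ G$ is the sign of an affine function, then $\mathsf{AR}(h_k)-V_k(1)$ does not tend to zero in probability.*

The proofs are in Sections A.6 and A.7. The condition on $\varphi$ in (b) is sharp: if it fails, the weights $W=(I_k,-I_k)^{\mathsf T}$ make $J^{\mathsf T}J$ a constant multiple of the identity.

A large ratio $d/k$ does not by itself remove the tradeoff. Let $W$ consist of $n$ stacked copies of $I_k$. This multiplies all distances in the nonlinear example of Section 3.1 by $\sqrt n$. At any fixed value of $\varepsilon/\sigma_{\min}(W)$, the gap is therefore positive and independent of $d/k=n$.

## 4 Conclusion

For smooth bi-Lipschitz neural generators, a single spectral measure determines the limiting tradeoff between standard and adversarial risk. The two risks conflict whenever the latent coordinates are spread over more than one frequency of the data manifold.

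The results are asymptotic and concern population risks, $\ell_2$ attacks and generic label directions. The equivalence holds for every $\alpha$, but we evaluate $V_\nu$ explicitly only in the cases stated above. Other attack norms and nonsmooth generators are not covered.

## A Proof of theorems and technical lemmas

### A.1 Comparison of models and proof of Theorem 3.1(a)

Consider two models $(G_1,\theta_1)$ and $(G_2,\theta_2)$ with bi-Lipschitz generators and the same $p_\pm$ and $\varepsilon$. An *$\eta$-simulation of model 1 in model 2* consists of a random map $\iota_\omega$ from the first latent space to the second and a random subset $\Gamma_\omega$ of the first, both jointly Borel. For $t\sim\gamma$ independent of $\omega$, we require:

- **(S1)** The law of $\iota_\omega(t)$ is within $\eta$ of $\gamma$ in total variation.
- **(S2)** With probability at least $1-\eta$, both $t\in\Gamma_\omega$ and $|\theta_2^{\mathsf T}\iota_\omega(t)-\theta_1^{\mathsf T}t|\le\eta$.
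- **(S3)** For all $t,t'\in\Gamma_\omega$ and $j\in\{1,2\}$, if $|G_1(t)-G_1(t')|\le j\varepsilon$, then $|G_2(\iota_\omega t)-G_2(\iota_\omega t')|\le j\varepsilon$.

**Lemma A.1.** *Given an $\eta$-simulation and a classifier $h$ for model 2, there are classifiers $h_\omega$ for model 1 such that $h_\omega\circ G_1=h\circ G_2\circ\iota_\omega$ on $\Gamma_\omega$. Their average weighted risk exceeds that of $h$ by at most $\varpi(\eta)$, where $\varpi$ depends only on $p_\pm$ and $\varpi(0+)=0$.*

*Proof.* Consider the set of $t\in\Gamma_\omega$ such that $h\equiv y$ on the closed $\varepsilon$-ball around $G_2(\iota_\omega t)$. Let $C_y$ be a $\sigma$-compact subset of the same measure.

Set $h_\omega=y$ on the union of the closed $\varepsilon$-balls centered in $G_1(C_y)$. The two unions are disjoint by (S3) with $j=2$. Also set $h_\omega(G_1(t))=h(G_2(\iota_\omega t))$ for $t\in\Gamma_\omega$, which is consistent by (S3) with $j=1$. Put $h_\omega=1$ elsewhere. This classifier is Borel.

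Let $e_y(z)\in[0,1]$ be the weighted loss of $h$ at $(G_2(z),y)$. The average weighted risk of $h_\omega$ is at most
$$
\sum_y\mathbb E_{\omega,t}\Big[p_y(\theta_1^{\mathsf T}t)\big(\mathbf 1\{t\notin\Gamma_\omega\}+e_y(\iota_\omega t)\big)\Big].
$$
If $p_\pm$ are bounded and Lipschitz, (S2) and then (S1) bound this by the weighted risk of $h$ plus $O(\eta)$. In general, replacing $p_y$ by $\tilde p_y$ changes every risk in either model by at most $\sum_y\|p_y-\tilde p_y\|_{L^1(\gamma)}$. Bounded Lipschitz functions are dense in $L^1(\gamma)$, so the lemma follows. ∎

*Proof of Theorem 3.1(a).* Splitting an atom of $\mu$ does not change $V_\mu$. After a rotation, splitting only appends a coordinate with $\kappa_j=0$. Deleting such a coordinate and sampling it at random are both $0$-simulations.

Let $\mu,\mu'$ be finitely supported, and suppose that their images under $\log$ have Prokhorov distance less than $\eta<1$. By Strassen's coupling theorem, we can split atoms so that the two measures have the same masses $\kappa_j$, with $|\log(s_j/s_j')|\le\eta$ outside a set of indices of mass at most $\eta$.

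Put $\beta_j=0$ on that exceptional set and $\beta_j=e^{-\eta/2}$ elsewhere. For an independent Gaussian vector $\xi$, define
$$
\iota_\xi(t)_j=\beta_jt_j+(1-\beta_j^2)^{1/2}\xi_j .
$$
This map preserves $\gamma$ on average and does not increase distances between features. Also,
$$
\mathbb E\big(\vartheta^{\mathsf T}(\iota_\xi t-t)\big)^2=2\sum_j\kappa_j(1-\beta_j)\le3\eta.
$$
Lemma A.1 and symmetry give $|V_\mu-V_{\mu'}|\le\varpi((3\eta)^{1/3})$. This uniform continuity proves the claim. ∎

### A.2 Polynomial approximation of functions of the Laplacian

We use standard facts about Hermite expansions. First,
$$
\mathbb E[FH]=\sum_{n\ge0}\frac1{n!}\langle\mathbb E\nabla^nF,\mathbb E\nabla^nH\rangle,
\qquad
\mathbb E[\nabla^*u\,\nabla^*v]=\mathbb E[u^{\mathsf T}v+\operatorname{tr}(\nabla u\nabla v)]. \tag{2}
$$
The operator $N=\nabla^*\nabla$ multiplies the Hermite component of degree $n$ by $n$. Let $\Pi_q$ be the projection onto polynomials of degree at most $q$.

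The orthogonal projection onto gradient fields is $\mathcal R=\nabla N^{-1}\nabla^*$. It symmetrizes $\mathbb E\nabla^nu$ in its $n+1$ indices, and it commutes with $N$ and $\Pi_q$. We also have
$$
\nabla N^{-1}=(N+1)^{-1}\nabla,\qquad \nabla\nabla^*=(N+1)\mathcal R.
$$
On matrix fields, these operators act column by column.

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups, called inputs and outputs. Let $\|T\|_*$ be the largest operator norm of a flattening of $T$. A *contraction* of two tensors sums over one or more shared indices and leaves each tensor at least one free index.

**Lemma A.2.** *Every contraction $T$ of $T_1$ and $T_2$ satisfies $\|T\|_*\le\|T_1\|_*\|T_2\|_*$. Moreover, for each $n\geq 0$, the norms $\|\nabla^ng(z)\|_*$ and $\|\nabla^nA(z)\|_*$ are bounded uniformly in $z$ and $k$.*

*Proof.* Fix a flattening of $T$. Both groups are nonempty, and both factors have a free index. After possibly exchanging the factors, $T_1$ therefore has an input and $T_2$ has an output. Regard the shared indices as outputs of $T_1$ and inputs of $T_2$. Up to a permutation of indices, the flattening is $(I\otimes T_2)(T_1\otimes I)$, which gives the bound.

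The derivatives of an entrywise activation are diagonal tensors with bounded entries. By the chain rule, $\nabla^nJ$ is a sum of boundedly many iterated contractions of such tensors and weight matrices. The identities $g=J^{\mathsf T}J$ and $\partial_iA=-A(\partial_ig)A$ finish the proof. ∎

Consider a sequence, indexed by $k$, of tensor fields $M(z)$ of fixed order at least two, with all indices in $\{1,\dots,k\}$. Call it *tame* if its entries are polynomials of bounded degree and $\sup_k\|\mathbb E\nabla^nM\|_*<\infty$ for every $n\ge0$.

Derivatives of tame tensors are tame. So are their contractions, by the Leibniz rule, (2) and Lemma A.2. Since $\|T\|_F^2\le k\|T\|_*^2$, every tame tensor satisfies
$$
\mathbb E\|M\|_F^2=O(k). \tag{3}
$$

For $k\times k$ matrix fields, put $\|M\|_{\rm av}^2=k^{-1}\mathbb E\|M\|_F^2$. Let $\mathcal T$ be the closure of the tame matrices in the seminorm $\limsup_k\|\cdot\|_{\rm av}$. Let $M_\psi$ be the matrix field whose $i$th column is $\nabla\psi(L)z_i$.

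**Lemma A.3.** *The space $\mathcal T$ is stable under $\mathcal R$, under $(N+1)^{-1}$, and under left multiplication by $A$ or $g$. It contains $M_\psi$ if $\psi$ is continuous with a finite limit at infinity. It also contains $M_\psi$ if $\psi$ is bounded, compactly supported and $\nu$-almost everywhere continuous.*

*Proof.* All four operations are bounded in $\|\cdot\|_{\rm av}$, and the first two preserve tameness.

Let $B\in\{A,g\}$ and let $M$ be tame. By the Leibniz rule and (2), $\mathbb E\nabla^n(BM)$ is a sum of boundedly many contractions of tensors $\mathbb E\nabla^iB$ and $\mathbb E\nabla^jM$. Hence $\Pi_q(BM)$ is tame. Lemma A.2 and (3) also give
$$
\|BM-\Pi_q(BM)\|_{\rm av}^2\le\frac{\mathbb E\|\nabla(BM)\|_F^2}{qk}\le\frac Cq .
$$
This proves stability.

If $H$ has mean zero and $F=L^{-1}H$, then
$$
\mathcal RA\nabla F=(N+1)^{-1}\nabla H. \tag{4}
$$
Since $\mathcal R\nabla F=\nabla F$, it follows that
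$$
M_{\psi/s}=\frac1{a_1}\sum_{j\ge0}\big[\mathcal R(I-A/a_1)\big]^j(N+1)^{-1}M_\psi .
$$
The series converges geometrically, with ratio at most $1-a_0/a_1$. Starting from $M_1=I$, we obtain $M_\psi\in\mathcal T$ for every polynomial $\psi$ in $1/s$.

Finally, $\|M_\psi\|_{\rm av}^2\le a_0^{-1}\int s\psi^2d\nu_k$ and $\int s\,d\nu_k\le a_1$. The Weierstrass theorem in the variable $1/s$ therefore gives the first class of functions. For the second class, approximate $\psi$ in $L^2(s\,d\nu)$ by continuous compactly supported functions, and use the weak convergence of $\nu_k$. ∎

### A.3 Concentration along a generic direction

A *tame vector* is a vector field $u(z)=M(z)\theta$, where $M$ is a tame matrix. Let $\mathbf E$ denote expectation over both $z\sim\gamma$ and $\theta$, so that $\mathbf E|M\theta|^2=\|M\|_{\rm av}^2$. In this section, convergence in probability refers to the pair $(z,\theta)$.

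**Lemma A.4.** *Let $u,v$ be tame vectors, and fix $R>0$.*

*(a) Each of $u^{\mathsf T}v$, $u^{\mathsf T}Av$, $u^{\mathsf T}gv$, $\operatorname{tr}(\nabla u\nabla v)$ and $\|\nabla u\|_F^2$ has bounded $\mathbf E$-mean, and differs from that mean by $o(1)$ in $L^1$.*

*(b) We have $\mathbf E\|\nabla u\|^4\to0$, and $\sup_{|b|\le R}\|\nabla u(z+b)\|\to0$ in probability.*

*(c) If the matrix field $B(z)$ has bounded operator norm and does not depend on $\theta$, then $\|Bu\|_{\ell_4}\to0$ in probability.*

*Proof.* Write $u=M\theta$. We use
$$
\mathbb E_\theta[\theta_i\theta_j\theta_l\theta_n]=\frac{\delta_{ij}\delta_{ln}+\delta_{il}\delta_{jn}+\delta_{in}\delta_{jl}}{k(k+2)} .
$$

(a) By Lemma A.3, $Av$ and $gv$ can be approximated in $L^2$ by tame vectors. It thus suffices to treat $\theta^{\mathsf T}Q\theta$ for a tame matrix $Q$. Given $z$, this has mean $\operatorname{tr}Q/k$ and variance at most $2\|Q\|_F^2/k^2$. By (3), the expected variance is $O(1/k)$.

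For $n\ge1$, the tensor $\mathbb E\nabla^n\operatorname{tr}Q$ is a flattening of $\mathbb E\nabla^nQ$ applied to $I_k$, so its Frobenius norm is $O(\sqrt k)$. Then (2) gives $\operatorname{Var}(\operatorname{tr}Q/k)=O(1/k)$.

(b) For $n\ge1$, flatten $\nabla^nu$ to a $k\times k^n$ matrix $X=\sum_i\theta_iX_i$. Then
$$
\mathbf E\|X\|^4\le\mathbf E\|XX^{\mathsf T}\|_F^2\le\frac1{k^2}\,\mathbb E\Big[\Big\|\sum_iX_iX_i^{\mathsf T}\Big\|_F^2+2\sum_{i,j}\|X_iX_j^{\mathsf T}\|_F^2\Big].
$$
Both terms in brackets are squared norms of contractions of $\nabla^nM$ with itself. By (3), the right side is $O(1/k)$. The finite Taylor expansion of $\nabla u$ at $z$ gives the uniform statement.

(c) We have
$$
\mathbf E\|BM\theta\|_{\ell_4}^4\le3k^{-2}\,\mathbb E\|BMM^{\mathsf T}B^{\mathsf T}\|_F^2\le Ck^{-2}\,\mathbb E\|MM^{\mathsf T}\|_F^2=O(1/k).\qquad\blacksquare
$$

**Lemma A.5.** *Let $u,u_1,\dots,u_m$ be tame vectors, let $U=(u_1,\dots,u_m)$, and fix $R>0$. In probability,*
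$$
\sup_{b\in\mathbb R^k,\,|b|\le R}\big|(JAu)^{\mathsf T}\big(G(z+b)-G(z)\big)-u^{\mathsf T}b\big|\to0, \tag{5}
$$
$$
\sup_{b\in\mathbb R^m,\,|b|\le R}\big|G(z+Ub)-G(z)-JUb\big|\to0. \tag{6}
$$
*Here $J,A,u,U$ are evaluated at $z$.*

*Proof.* Let $D_l$ be the diagonal matrix of activation slopes in layer $l$ at $z$. When the input moves by $b$, let $\Delta_l$ be the change in the preactivation of that layer. The output of the layer changes by $D_l\Delta_l+\mathsf r_l$, where $|(\mathsf r_l)_i|\le C(\Delta_l)_i^2$. Consequently,
$$
G(z+b)-G(z)-Jb=\sum_lB_l\mathsf r_l,\qquad B_l=D_KW_K\cdots D_{l+1}W_{l+1}.
$$
The matrices $B_l$ are bounded and depend only on $z$, and $\|\mathsf r_l\|_{\ell_1}\le C|b|^2$. Since $AJ^{\mathsf T}J=I$, the supremum in (5) is at most $CR^2\sum_l\|B_l^{\mathsf T}JAu\|_{\ell_\infty}$. This tends to zero by Lemma A.4(c).

For (6), move the input by $Ub$ and induct on $l$. If the earlier remainders tend to zero, then $\Delta_l=W_l(\nabla x^{l-1})Ub+o(1)$ in Euclidean norm. Lemma A.4(c) gives $\|\Delta_l\|_{\ell_4}\to0$, and hence $|\mathsf r_l|\le C\|\Delta_l\|_{\ell_4}^2\to0$. These estimates are uniform in $|b|\le R$. ∎

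### A.4 Proof of Theorem 3.1(b)

Fix a small $\tau>0$. We write $o_\tau$ for a function of $\theta$ that tends to zero in probability when first $k\to\infty$ and then $\tau\to0$.

**Step 1: spectral coordinates.** Choose disjoint intervals $I_j\subset[s_j,e^\tau s_j]$, for $j\le m$, with positive $\nu$-mass and $\nu$-null endpoints. Choose them so that their union has mass $Z\ge1-\tau$. Put $\kappa_j=\nu(I_j)/Z$, and define $S$ and $\vartheta$ as in Section 3.1. The measure $\mu_\tau=\sum_j\kappa_j\delta_{s_j}$ converges weakly to $\nu$ as $\tau\to0$.

Let
$$
F_j=\nu(I_j)^{-1/2}\,\mathbf 1_{I_j}(L)\ell,\qquad \bar u_j=A\nabla L^{-1}F_j .
$$
By the spectral theorem, the matrices
$$
\mathbf E[F_iF_j],\qquad \mathbf E[\nabla F_i^{\mathsf T}A\nabla F_j],\qquad \mathbf E[\bar u_i^{\mathsf T}g\bar u_j]
$$
are diagonal. Their diagonal entries converge to the $\nu$-averages over $I_j$ of $1$, $s$ and $1/s$, respectively. Also $\mathbf E(\ell-\vartheta^{\mathsf T}F)^2\to2-2\sqrt Z\le2\tau$.

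By Lemma A.3, both $\bar u_j$ and $\nabla F_j=(N+1)\mathcal R\bar u_j$ have the form $M\theta$ with $M\in\mathcal T$. Given $\eta>0$, choose $q$ so that, for large $k$, $\Pi_q$ changes each of them by at most $\eta$ in $L^2$. Then choose tame vectors $u_j$ of degree at most $q$ within $\eta/(q+1)$ of $\Pi_q\bar u_j$.

Put $P_j=\nabla^*u_j$. Its gradient $(N+1)\mathcal Ru_j$ is a tame vector within $2\eta$ of $\nabla F_j$. By the Poincaré inequality, $P_j$ is within $2\eta$ of $F_j$.

Take $\eta$ small in terms of $\tau$ and the intervals. Replace $U=(u_1,\dots,u_m)$ by $U(\mathbf EPP^{\mathsf T})^{-1/2}$, and change $P$ accordingly. Write $Y=(\nabla P_1,\dots,\nabla P_m)$. For large $k$,
$$
\mathbf EPP^{\mathsf T}=\mathbf EY^{\mathsf T}U=I,\quad \mathbf E|P-F|^2\le\tau,\quad
\mathbf EY^{\mathsf T}AY\preceq e^{2\tau}S,\quad \mathbf EU^{\mathsf T}gU\preceq e^{2\tau}S^{-1}. \tag{7}
$$
In particular, $\mathbb E(\ell-\vartheta^{\mathsf T}P)^2=o_\tau$.

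Every subsequence has a further subsequence along which the conclusions of Lemmas A.4(a,b) and A.5 hold conditionally on $\theta$, almost surely, for the columns of $U,Y$ and all integers $R$. Since we are proving convergence in probability, we may argue along such a subsequence with the directions fixed. Below, an $o(1)$ term that depends on $z$ tends to zero in $\gamma$-probability.

By Lemma A.4 and (7), uniformly over bounded $b$ of the appropriate dimension,
$$
P(z+b)=P(z)+Y^{\mathsf T}b+o(1),\qquad P(z+Ub)=P(z)+b+o(1). \tag{8}
$$

**Step 2: asymptotic normality.** Let $v$ be any unit vector, possibly depending on $\theta$. For fixed $b\in\mathbb R^m$ and $b_0\in\mathbb R$, put
$$
X=b^{\mathsf T}P+b_0v^{\mathsf T}z=\nabla^*(Ub+b_0v).
$$
Its characteristic function satisfies
$$
\chi'(t)=-t\,\mathbb E\big[(Ub+b_0v)^{\mathsf T}\nabla X\ e^{itX}\big].
$$
The factor $(Ub+b_0v)^{\mathsf T}\nabla X$ has mean $\mathbb EX^2$ and concentrates in $L^1$. For the terms $u_i^{\mathsf T}\nabla P_j$ this is Lemma A.4(a). For $v^{\mathsf T}u_j$ and $v^{\mathsf T}\nabla P_j$ it follows from the Poincaré inequality and Lemma A.4(b).

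Hence $\chi(t)=\exp(-t^2\mathbb EX^2/2)+o(1)$. Thus $(P,v^{\mathsf T}z)$ is asymptotically Gaussian, and $P$ converges in law to $\mathsf N(0,I_m)$.

**Step 3: the upper bound.** We simulate the generator in the linear model of $\mu_\tau$. For an independent Gaussian vector $\xi$, set
$$
\iota_\xi(z)=e^{-2\tau}P(z)+(1-e^{-4\tau})^{1/2}\xi .
$$
By Step 2, the density of $\iota_\xi(z)$ converges pointwise to $\phi_m$. Scheffé's lemma gives (S1). The mean square of $\vartheta^{\mathsf T}\iota_\xi(z)-\ell(z)$ is $o_\tau$.

Apply (5) to the columns of $Y$, and use (8). Uniformly over $|b|\le2\varepsilon/c$,
$$
P(z+b)-P(z)=(JAY)^{\mathsf T}\big(G(z+b)-G(z)\big)+o(1).
$$
Lemma A.4(a) and (7) give $\|JAYS^{-1/2}\|\le e^\tau+o(1)$. Therefore
$$
|S^{-1/2}(\iota_\xi(z+b)-\iota_\xi(z))|\le e^{-\tau}|G(z+b)-G(z)|+o(1).
$$
Let $\Gamma$ be the set of $z$ for which this uniform error is at most $(1-e^{-\tau})\varepsilon$. Then $\gamma(\Gamma)\to1$, which completes (S2). Condition (S3) holds because $|G(z+b)-G(z)|\le2\varepsilon$ forces $|b|\le2\varepsilon/c$. By Lemma A.1,
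$$
V_k(\alpha)\le V_{\mu_\tau}(\alpha)+o_\tau .
$$

**Step 4: the lower bound.** Let $\mu_\tau'=\sum_j\kappa_j\delta_{e^{-4\tau}s_j}$, whose linear model has generator $G_1(t)=e^{2\tau}S^{-1/2}t$. We simulate it in the nonlinear model, using $z\sim\gamma$ as the randomness:
$$
\iota_z(t)=z+U(z)\big(t-P(z)\big).
$$

*Verification of (S1).* Fix $b\in\mathbb R^m$, and put $u=Ub$, $T(z)=z+u(z)$ and
$$
\Lambda=\det(I+\nabla u)\exp(-z^{\mathsf T}u-|u|^2/2).
$$
By Lemma A.4, there are a constant $C$ and sets $\Omega$ with $\gamma(\Omega)\to1$ such that, for $z\in\Omega$, we have $|u(z)|\le C$ and $\|\nabla u\|\le1/2$ on the ball of radius $2C$ around $z$. It follows that $T$ is injective on $\Omega$, with positive Jacobian. Changing variables gives
$$
\int_\Omega(H\circ T)\,\Lambda\,d\gamma\le\int H\,d\gamma\qquad\text{for all Borel }H\ge0. \tag{9}
$$
Expand the determinant, and use Lemma A.4, (2) and (7):
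$$
\log\Lambda=-\nabla^*u-\tfrac12\big(|u|^2+\operatorname{tr}[(\nabla u)^2]\big)+O(\|\nabla u\|\,\|\nabla u\|_F^2)
=-b^{\mathsf T}P-\tfrac12|b|^2+o(1).
$$
Together with (8) and the tightness of $P$, this yields
$$
\phi_m(P+b)=\phi_m(P\circ T-b)\,\Lambda+o(1).
$$
The left side is at most $1$. Shrink $\Omega$ so that the error is uniform on it, and apply (9). Uniformly over Borel sets $B$,
$$
\int\mathbf 1_B(z+Ub)\,\phi_m(P+b)\,d\gamma\le\int_B\phi_m(P-b)\,d\gamma+o(1),
$$
where the error is at most $1$.

The pair $(z,t-P(z))$ has density $\phi_m(P(z)+b)$ with respect to $\gamma(dz)\,db$. Integrating over $|b|\le R$ and using dominated convergence, we obtain, uniformly in $B$,
$$
\mathbb P(\iota_z(t)\in B)\le\gamma(B)+\mathbb P(|t-P|>R)+o(1).
$$
Choose $R=R(\tau)$ so that the middle term is eventually at most $\tau$. This proves (S1).

*Verification of (S2) and (S3).* By (6), Lemma A.4(a) and (7), uniformly over $t,t'$ within distance $R$ of $P(z)$,
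$$
|G(\iota_zt)-G(\iota_zt')|=|JU(t-t')|+o(1)\le e^{-\tau}|G_1(t)-G_1(t')|+o(1).
$$
If the uniform error is at most $(1-e^{-\tau})\varepsilon$, let $\Gamma_z=\{t:|t-P(z)|\le R\}$. Otherwise let $\Gamma_z$ be empty. Then (S3) holds, and $\mathbb P(t\notin\Gamma_z)\le\tau+o(1)$.

By (8), $P(\iota_zt)=t+o(1)$. By (S1), the function $\ell-\vartheta^{\mathsf T}P$ remains small in probability when evaluated at $\iota_zt$. These facts give (S2) with parameter $o_\tau$.

Lemma A.1 now gives $V_{\mu'_\tau}(\alpha)\le V_k(\alpha)+o_\tau$. Both $\mu_\tau$ and $\mu_\tau'$ converge weakly to $\nu$, so part (a) completes the proof. ∎

### A.5 Proof of Theorem 3.2

We first solve the linear model by the translation argument of Bhagoji et al. (2019). Let $\mu$ be finitely supported, let $\lambda$ solve (1) for $\mu$, and put
$$
a=r(I+\lambda S)^{-1}\vartheta,\qquad v=\lambda Sa=r\vartheta-a .
$$
Equation (1) says that $|S^{-1/2}v|=\varepsilon$. The adversary may therefore replace $t$ by $t-yv$, which produces the classes $\mathsf N(ya,I)$. Regarding $h$ as a function of $t$, we get
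$$
\mathsf{AR}(h)\ge\Phi(-|a|)+e^{-|a|^2/2}\,\mathbb E\big[|\sinh(a^{\mathsf T}t)|\,\mathbf 1\{h(t)\ne\operatorname{sign}(a^{\mathsf T}t)\}\big]. \tag{10}
$$
The classifier $\operatorname{sign}(a^{\mathsf T}t)$ attains $\Phi(-|a|)$, because $ra^{\mathsf T}\vartheta-\varepsilon|S^{1/2}a|=|a|^2$.

(a) The right side of (1) increases strictly from $0$ to $\varepsilon_c^2$, and its integrand is bounded and continuous in $s$. Along the approximations $\mu_\tau'$, the multiplier therefore converges to that of $\nu$, and $|a|\to r\sigma$. Theorem 3.1 proves the claim for $\varepsilon<\varepsilon_c$.

As $\varepsilon\uparrow\varepsilon_c$, we have $\sigma\to0$. The remaining case follows because $V_k(1)$ is nondecreasing in $\varepsilon$ and is at most $1/2$.

(b) Apply Lemma A.1 to $h_k$ and the simulation of Step 4. The resulting classifiers have average excess adversarial risk $o_\tau$ in the linear model of $\mu_\tau'$. By (10), they agree with $\operatorname{sign}(a^{\mathsf T}t)$ with probability $1-o_\tau$.

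Since $P(\iota_zt)=t+o(1)$ and (S1) holds,
$$
\gamma\big(h_k\circ G\ne\operatorname{sign}(a^{\mathsf T}P)\big)=o_\tau. \tag{11}
$$
The spectral theorem and (7) give $\mathbb E(a^{\mathsf T}P-rF_\lambda)^2=o_\tau$. By Step 2, the pair $(\ell,a^{\mathsf T}P)$ is asymptotically Gaussian. Its variances are $1$ and $r^2\sigma^2+o_\tau$, and its covariance is $r\int\zeta\,d\nu+o_\tau$.

Thus $h_k\circ G=\operatorname{sign}F_\lambda$ outside a set of vanishing $\gamma$-measure. The densities $p_y(\ell)$ are bounded in $L^2(\gamma)$, so the same holds under the data distribution. Tilting the Gaussian limit by $e^{yr\ell-r^2/2}$ shows that, given $y$, the score $F_\lambda$ converges in law to $\mathsf N(yr\int\zeta\,d\nu,\sigma^2)$. This gives the standard risk. ∎

### A.6 Proof of Theorem 3.3

We begin with a moment bound. Since $(n+1)^2=1+3n+n(n-1)$, Lemma A.2 gives
$$
\|(N+1)A\|_{\rm av}^2=k^{-1}\mathbb E\big[\|A\|_F^2+3\|\nabla A\|_F^2+\|\nabla^2A\|_F^2\big]=O(1). \tag{12}
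$$
The gradient of $Lz_i$ is the $i$th column of $(N+1)\mathcal RA$. Hence $\int s^3d\nu_k=k^{-1}\sum_i\mathcal E(Lz_i)=O(1)$.

(c) The quantity in the statement is $\int(s-s_0)^2d\nu_k$. By the moment bound, it converges to $\int(s-s_0)^2d\nu$.

(a) In both label models, $p_\pm$ are positive and continuous, and $p_\pm\phi_1$ are bounded. Also, $p_+(t)-p_-(t)$ has the sign of $t-b$ for some $b$. Put
$$
\bar s=\int s\,d\nu,\qquad H(\rho)=\mathbb P\big(y(\ell-b)\le\rho\big).
$$
Then $H'>0$ everywhere.

Approximate $\nu$ by measures $\mu_n$ obtained by collapsing the cells of finite interval partitions to their barycenters. Choose partitions that refine $\{s\le\bar s\},\{s>\bar s\}$. These measures have mean $\bar s$ and bounded second moments.

Suppose that $\mathsf{Gap}_\nu=0$. Then there are classifiers $h_n$ in the linear models of $\mu_n$ whose two excess risks tend to zero. The set $B_n$ on which $h_n$ differs from the Bayes rule satisfies $\gamma(B_n)\to0$.

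Consider the admissible attack $t\mapsto t-yv$, with $v=\varepsilon S\vartheta/\sqrt{\bar s}$. The norms $|v|$ are bounded, so the Cauchy–Schwarz inequality gives
$$
\gamma(B_n\pm v)\le e^{|v|^2/2}\gamma(B_n)^{1/2}\to0.
$$
The attack therefore has asymptotically the same effect on $h_n$ as on the Bayes rule. Hence
$$
V_\nu(1)\ge H(\varepsilon\sqrt{\bar s}). \tag{13}
$$

Since $\nu$ is not a point mass, there is a function $\chi$, constant on each of $\{s\le\bar s\}$ and $\{s>\bar s\}$, with
$$
\int\chi\,d\nu=0,\qquad\int\chi^2d\nu=1,\qquad\int s\chi\,d\nu<0.
$$
In each linear model, $\xi=\sum_j\sqrt{\kappa_j}\chi(s_j)t_j$ is standard normal and independent of $(\ell,y)$, where now $\ell=\vartheta^{\mathsf T}t$. The classifier $\operatorname{sign}(\ell\cos\beta+\xi\sin\beta-b)$ has adversarial risk
$$
\mathbb P\big(y(\ell\cos\beta+\xi\sin\beta-b)\le\rho(\beta)\big),\qquad
\rho(\beta)^2=\varepsilon^2\int s(\cos\beta+\chi\sin\beta)^2d\nu .
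$$
This expression does not depend on $n$, so it is an upper bound on $V_\nu(1)$. At $\beta=0$ it equals $H(\varepsilon\sqrt{\bar s})$.

Condition on $\xi$ and differentiate at $\beta=0$, which is justified because $p_\pm\phi_1$ are bounded and continuous. The terms linear in $\xi$ average to zero, leaving $H'(\rho(0))\rho'(0)<0$. This contradicts (13).

(b) The linear model is one-dimensional, with latent attack radius $\rho$. The Bayes rule is $\operatorname{sign}t$, and the shift $t\mapsto t-y\rho$ is a worst-case attack against it. It suffices to check that the rule remains Bayes-optimal for the shifted classes.

For the balanced mixture, this holds when $\rho\le r$. For the two links, the log-likelihood ratio after the shift is
$$
\log f(r(\rho+t))-\log f(r(\rho-t))-2\rho t .
$$
This function is odd. Since $f$ is increasing and log-concave, its derivative is at least $r(\log f)'(r\rho)-2\rho\ge0$. ∎

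### A.7 Proof of Theorem 3.4

Let $w_1,\dots,w_d$ be the rows of $W$, and put $\psi=\varphi'^2$ and $c_a=\psi'(w_a^{\mathsf T}z)$. Then
$$
g=\sum_a\psi(w_a^{\mathsf T}z)w_aw_a^{\mathsf T},\qquad
\partial_lA_{ij}=-\sum_ac_a\,w_{al}\,(Aw_a)_i(Aw_a)_j .
$$
By the Schur product theorem,
$$
\sum_{i,j,l}\partial_lA_{ij}\,\partial_iA_{lj}=\sum_{a,b}c_ac_b\,(w_a^{\mathsf T}Aw_b)^2\,(w_a^{\mathsf T}A^2w_b)\ge0 .
$$
Let $e_1,\dots,e_k$ be the coordinate vectors. Using (2), we conclude that every constant matrix $A_0$ satisfies
$$
\|A-A_0\|_{\rm av}^2\le\frac1k\sum_j\mathbb E\big(\nabla^*[(A-A_0)e_j]\big)^2. \tag{14}
$$

(a) The stated condition is equivalent to $\|A-s_0I\|_{\rm av}\to0$. If $\nu=\delta_{s_0}$, this follows from (14) with $A_0=s_0I$ and Theorem 3.3(c).

Conversely, $(L-s_0)z_j=\nabla^*[(A-s_0I)e_j]$, and $L^{-1/2}\nabla^*$ has norm at most $a_0^{-1/2}$. Thus
$$
\int\frac{(s-s_0)^2}{s}\,d\nu_k\le a_0^{-1}\|A-s_0I\|_{\rm av}^2\to0,
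$$
which gives $\nu=\delta_{s_0}$.

(b) Let $\hat\psi_n$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then
$$
\|g-\mathbb Eg\|_{\rm av}^2=\frac1k\sum_{n\ge1}\hat\psi_n^2\sum_{a,b}(w_a^{\mathsf T}w_b)^{n+2}.
$$
Each inner sum equals $\|\sum_aw_a^{\otimes(n+2)}\|_F^2\ge0$, and it is at least $d\ge k$ when $n$ is even. By hypothesis, $\hat\psi_n\ne0$ for some even $n\ge2$. Hence
$$
\inf_k\|g-\mathbb Eg\|_{\rm av}>0, \tag{15}
$$
and part (a) applies.

(c) Suppose that the excess risk tends to zero. By (11), $\operatorname{sign}(a^{\mathsf T}P)$ agrees with $\operatorname{sign}(v^{\mathsf T}z-v_0)$ outside a set of measure $o_\tau$, for some unit vector $v$ and some $v_0$. By Step 2, the pair $(a^{\mathsf T}P,v^{\mathsf T}z)$ is asymptotically centered Gaussian. Its correlation must therefore be $1-o_\tau$. It follows that $\mathbf E(F_\lambda-\Pi_1F_\lambda)^2\to0$.

Since $M_\zeta\in\mathcal T$, its Hermite components of high degree are uniformly small. Consequently $\|M_\zeta-\bar M\|_{\rm av}\to0$, where $\bar M=\mathbb EM_\zeta$. The entries of $\bar M$ are $\mathbb E[z_i\zeta(L)z_j]$, so Jensen's inequality gives $\bar M\succeq\zeta(a_1)I$.

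By (4),
$$
\lambda\mathcal RAM_\zeta=(N+1)^{-1}(I-M_\zeta).
$$
Subtract the means and multiply on the right by $\bar M^{-1}$. With $B=A-\mathbb EA$, we obtain $\|\mathcal RB\|_{\rm av}\to0$. Now (14), the identity $\nabla\nabla^*=(N+1)\mathcal R$, and (12) give
$$
\|B\|_{\rm av}^2\le\|\mathcal RB\|_{\rm av}\,\|(N+1)B\|_{\rm av}\to0 .
$$
Therefore $\|g-(\mathbb EA)^{-1}\|_{\rm av}\to0$, which contradicts (15). ∎
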